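# THE PRICE OF RESPONSE DELAYS IN BANDIT INDEXES

Claude

*Autonomous unpublished manuscript*

This article asks how far a constant response delay $\ell$ can push the marginal productivity index (MPI) of a bandit arm below its Gittins index. Rewards are bounded and nonnegative, and arms start with no response outstanding. If the discount factor $\delta$ tends to one and $(1-\delta)\ell\ln\ell\to\kappa$, the worst-case ratio of the two indexes converges to an explicit function $\Psi(\kappa)$, which is about $1+\sqrt\kappa$ for small $\kappa$. Bayesian arms with three possible responses attain this limit, and the Lagrangian upper bound obeys the same law. With one pull per period, the worst-case ratio of the optimal values without and with delay lies asymptotically between $\Psi(\kappa)$ and $\Psi(2\kappa)$. With several pulls, the upper estimate is multiplied by $e/(e-1)$. For Bernoulli arms with arbitrary priors, the index ratio has limit $e^\kappa$ when $(1-\delta)\ell\log^*\ell\to\kappa$. For Beta priors, it tends to one exactly when $(1-\delta)\ell\to0$.

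## 1. INTRODUCTION

### 1.1. Motivation

A decision maker whose experiments report late can wait for the reports, which postpones every later reward. She can also proceed without them, which wastes effort on projects that have already failed. Two settings from Caro and Yoo [3] illustrate the choice.

- **Clinical Trials.** Fast enrollment exposes many patients to a treatment before the first outcomes can discredit it. Slow enrollment holds back a treatment that works.
- **Dynamic Assortment.** Orders placed during the production lead time may be for an item that will not sell. A retailer who waits for sales data starts late on a popular item.

Caro and Yoo price this conflict through the MPI of the delayed arm, and they extend Gittins's index tables by adding a delay parameter. Their tables raise a question: *how different can the delayed index be from the Gittins index?* Because the MPI has no representation as a stopping problem, the classical theory does not answer it.

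One might expect a delay to be harmless whenever it is short relative to the horizon $1/(1-\delta)$. We show that this is false in general and find the exact worst case. The relevant parameter is $(1-\delta)\ell\ln\ell$. In the worst case, the best one can do is to pull in growing batches, at a growth rate that itself increases as the arm survives. The logarithm becomes an iterated logarithm for Bernoulli arms and disappears for the Beta-Bernoulli model.

Section 1.2 reviews related work, and Section 2 defines the model. Section 3 proves the limit law for general arms and gives a policy for the multiarmed problem. Section 4 treats Bernoulli learning, and Section 5 concludes.

### 1.2. Literature Review

The MPI originates in Whittle's [15] extension of the Gittins index [6] to restless bandits. Eick [5], Wang and Bickis [12], and Caro and Yoo [3] studied its existence under delayed responses. We consider states with no outstanding response, where the index exists for an elementary reason, so we rely on none of their indexability results.

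The closest work concerns finite-horizon Bayesian bandits with horizon $T$. Guha, Munagala, and Pál [10] gave a constant-factor approximation for delays $o(T/\log T)$. Guha and Munagala [9] obtained a factor of 3 for delays up to $\sqrt T/50$, and a constant factor up to $T/(48\log T)$ by doubling the amount of exploration. Recently, Guha [8] obtained a factor tending to 2, against a linear program with immediate feedback, whenever $\ell\log\ell=o(T)$. Thus growing batches, and the sufficiency of the scale $\ell\log\ell$ in that setting, are due to these authors.

We work in the discounted setting and allow arbitrary Markov arms. We show that this scale is necessary for matching the undelayed problem, determine the exact loss of the index on this scale, and obtain a factor tending to one below it when one arm is pulled per period. To our knowledge, these results are new. Additive regret bounds under delay (e.g., Joulani, György, and Szepesvári [11]) do not give such ratios.

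Several tools are borrowed. Randomly shifted geometric grids are standard in online bidding (Chrobak et al. [4]). Section 3.2 combines Weber's [13] prevailing charges with Graham's [7] list-scheduling argument, and then uses Whittle's [14] value formula and the usual correlation-gap estimate (Agrawal et al. [2]). Tests whose sizes grow as a tower were used by Agarwal et al. [1] to find the most biased coin in $\log^*$ rounds.

## 2. PROBLEM DESCRIPTION

### 2.1. Model Basics

Periods are numbered $0,1,2,\ldots$, and $0<\delta<1$. We write
$$H=\frac1{1-\delta},\qquad L=\ell+1,\qquad \tau=\ell\ln\frac1\delta,\qquad a(m)=\sum_{n=0}^{m-1}\delta^n .$$

An arm is a Markov chain $X_0,X_1,\ldots$ on a countable state space, with a fixed initial state and a bounded reward function $R\ge0$. It can be pulled at most once per period. Its $n$th pull, made at time $t_n$, earns $\delta^{t_n}R(X_{n-1})$, and the response $X_n$ is available from time $t_n+L$ on. Initially no response is outstanding. Policies may randomize.

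This is the constant-delay model of [3], except that we credit a reward when the pull is made. Crediting it $\ell$ periods later multiplies all values by $\delta^\ell$ and leaves the indexes unchanged.

An arm is *Bayesian* if its responses are independent and identically distributed given an unknown parameter with a known prior. Its state is the history of responses, and $R$ is the posterior expected payoff of the next response.

In the multiarmed problem there are finitely many independent arms, of which at most $N$ are pulled per period. Its optimal value is $J_\ell$.

### 2.2. Indexes and the Price of Delay

For a single-arm policy, let $B=E\sum_n\delta^{t_n}R(X_{n-1})$ and $C=E\sum_n\delta^{t_n}$. Taking suprema over policies, define
$$V_\ell(\lambda)=\sup(B-\lambda C),\qquad M_\ell=\sup_{C>0}B/C .$$
With no response outstanding, not pulling leaves the state unchanged. At a cost $\lambda$ per pull, pulling is therefore strictly better if $\lambda<M_\ell$ and strictly worse if $\lambda>M_\ell$. Hence $M_\ell$ is the MPI, and $G=M_0$ is the Gittins index. In computing $M_\ell$, we may restrict attention to deterministic policies with $t_1=0$.

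The Lagrangian bound of [3, Appendix C], with the first $\ell$ empty periods removed, is
$$U_\ell=\inf_{\lambda\ge0}\Big\{NH\lambda+\sum_sV_{\ell,s}(\lambda)\Big\}\ \ge\ J_\ell ,$$
where $s$ labels the arms.

DEFINITION: *The prices of delay for the index, the bound, and the optimal value are*
$$\rho_I=\sup G/M_\ell,\qquad \rho_U=\sup U_0/U_\ell,\qquad \rho_N=\sup J_0/J_\ell .$$
*The suprema are over all arms or instances with a positive numerator, with $N$ fixed in the last case.*

Each price is at least one and is nondecreasing in $\ell$.

We use the following classical facts for $\ell=0$ (see [6, 13]). The value $V_0(\lambda)$ is attained by pulling up to a stopping time. The ratio $G$ is attained by stopping when the index first falls below its initial value. Let $g(n)=\min_{k\le n}G(X_k)$ be the *prevailing charge*. Splitting time at the strict decreases of $g$ gives, for bounded measurable $\psi$,
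$$E\sum_{n\ge0}\delta^n\psi(g(n))\,[R(X_n)-g(n)]=0. \tag{1}$$
Moreover, $V_0(\lambda)=E\sum_n\delta^n[g(n)-\lambda]^+$. When $N=1$, it is optimal to pull an arm with the largest prevailing charge.

PROPOSITION 1: *We have $\rho_I\le\rho_U$ and $\rho_I\le\rho_N$, also within any given class of arms.*

PROOF: Take $nN$ copies of an arm. The choice $\lambda=M_\ell$ gives $J_\ell\le U_\ell\le NHM_\ell$. Without delay, form $N$ groups and use the copies in each group one after another, each up to a stopping time $T\ge1$ that attains $G$. This gives $U_0\ge J_0\ge NHG[1-(E\delta^T)^n]$. Let $n\to\infty$. ■

## 3. STRUCTURAL RESULTS

Define
$$h(\gamma)=\frac{e^\gamma-1}{\gamma},\qquad F(\gamma)=\int_0^\gamma\Big(\frac{u}{1-e^{-u}}-1\Big)du,\qquad \Psi(\kappa)=h\big(F^{-1}(\kappa)\big),$$
with $\Psi(0)=1$ and $\Psi(\infty)=\infty$. The derivative $F'(\gamma)=\gamma h'(\gamma)/h(\gamma)$ is positive and increasing on $(0,\infty)$. We have $\Psi(\kappa)=1+\sqrt\kappa+O(\kappa)$ as $\kappa\to0$, and $\ln\Psi(\kappa)\sim\sqrt{2\kappa}$ as $\kappa\to\infty$.

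Both halves of the limit law use, for parameters $\gamma_0,\sigma>0$, the function
$$\Gamma(v)=F^{-1}\big(F(\gamma_0)+\sigma v\big),\qquad v\ge0 .$$
It is increasing and concave, and it satisfies
$$\Gamma'=\sigma/F'(\Gamma),\qquad (\ln h(\Gamma))'=\sigma/\Gamma. \tag{2}$$

### 3.1. The Price of Delay for a Single Arm

A *schedule* is a random sequence of times $0\le t_1<t_2<\cdots$, independent of the arm. The discounted number of scheduled pulls made before the $T$th response becomes available is
$$c(T)=\sum_n\delta^{t_n}\mathbf 1\{t_n<t_T+L\},\qquad c(\infty)=\sum_n\delta^{t_n}.$$

PROPOSITION 2: *Let $w\ge0$ and $b\ge1$. Suppose that a schedule satisfies $t_n\le n-1+w$ for all $n$, and $Ec(T)\le b\,a(T)$ for all $1\le T\le\infty$. Then $\rho_I\le\rho_U\le b\delta^{-w}$.*

PROOF: Let a stopping time $T\ge1$ give reward $B_0$ and discounted number of pulls $C_0$ without delay. With delay, follow the schedule until the responses show that $T$ has occurred. Because $R\ge0$, we have $B\ge\delta^wB_0$. By independence, $C\le bC_0$. Thus $V_\ell(\delta^w\lambda/b)\ge\delta^wV_0(\lambda)$ for all $\lambda\ge0$, and so $U_\ell\ge\delta^wU_0/b$. ■

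In the next two propositions, $\delta\to1$ and $(1-\delta)\ell\ln\ell\to\kappa\in(0,\infty)$. Consequently $\ell\to\infty$, $\tau\to0$, and $\tau\ln\ell\to\kappa$.

PROPOSITION 3: $\limsup\rho_U\le\Psi(\kappa)$.

PROOF: Fix $\gamma_0>0$, take $\sigma=\tau$, and set $\Phi(x)=\int_0^{\ln x}dv/\Gamma(v)$ for $x\ge1$. By (2),
$$e^{\tau\Phi(x)}=h(\Gamma(\ln x))/h(\gamma_0). \tag{3}$$
Let $m=\lceil\ell\sqrt{\ln\ell}\,\rceil$, so that $\delta^m\to1$ and $\ell/m\to0$. Let $\xi$ be uniform on $[0,1)$. Call $x\ge1$ a *mark* if $\Phi(x)\in\xi+\mathbb Z$ and $\Phi(x)<\Phi(m)+1$. The schedule pulls in every period, except that for each mark $x$ it inserts $\ell$ idle periods after pull number $\lfloor x\rfloor$.

The total idle time is at most $w=\ell(\Phi(m)+2)$. By (3),
$$\delta^{-w}\to h(\gamma_1)/h(\gamma_0),\qquad\text{where } F(\gamma_1)=F(\gamma_0)+\kappa .$$

Consider $T\le m$, and let $x$ be the first mark with $x\ge T$. At most $x$ pulls are made before the $T$th response is available. The terms $\delta^{t_n}$ decrease, so $c(T)\le(x/T)\sum_{n\le T}\delta^{t_n}$.

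For $n\le T$, at least $\Phi(n)-1$ marks lie below $n$, and $\Phi(T)-\Phi(n)\le\ln(T/n)/\gamma_0$. Once $\tau<\gamma_0$, it follows that
$$\sum_{n\le T}\delta^{t_n}\le e^{\tau-\tau\Phi(T)}\sum_{n\le T}(T/n)^{\tau/\gamma_0}\le\frac{e^\tau T}{1-\tau/\gamma_0}\cdot\frac{h(\gamma_0)}{h(\Gamma(\ln T))}.$$

The variable $\xi'=\Phi(x)-\Phi(T)$ is uniform on $[0,1)$. Define $\gamma^*$ by $h(\gamma^*)=e^\tau h(\Gamma(\ln T))$. By (3), $\Gamma(\ln x)\le\gamma^*$. Hence $x\le Te^{\gamma^*\xi'}$ and $Ex\le Th(\gamma^*)$. Since $a(T)\ge T\delta^m$, we obtain
$$Ec(T)\le\frac{e^{2\tau}\delta^{-m}}{1-\tau/\gamma_0}\,h(\gamma_0)\,a(T).$$

For $T>m$, including $T=\infty$, we have $c(T)\le a(T+\ell)\le(1+\ell/m)a(T)$. Proposition 2 therefore applies with $b\to h(\gamma_0)$, giving $\limsup\rho_U\le h(\gamma_1)$. Let $\gamma_0\to0$. ■

For the converse, we need an estimate that holds for every sequence of pull times. Take a finite or infinite sequence $0=t_1<t_2<\cdots$, and put
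$$k_n=\#\{i:t_i\le t_n-L\},\qquad x_i=\#\{n:t_n<iL\}.$$
A pull made during $[(i-1)L,iL)$ has $k_n\le x_{i-1}$. Let $j$ be the first index with $x_j>\ell$. For any nonincreasing function $y\ge0$,
$$\begin{aligned}\sum_n\delta^{t_n}y(k_n)&\ge\sum_{i\ge1}\delta^{iL}(x_i-x_{i-1})\,y(x_{i-1}),\\ \sum_n\delta^{t_n}&\le\ell+\delta^{(j-1)L}H .\end{aligned} \tag{4}$$
The last term is absent if no such $j$ exists.

PROPOSITION 4: *We have $\liminf\rho_I\ge\Psi(\kappa)$, even among Bayesian arms with three possible responses.*

PROOF: Fix $\gamma_0,\varepsilon>0$ and take $\sigma=\tau/(1+\varepsilon)$. Write
$$f=\Gamma',\qquad z(v)=e^{\Gamma(v)}-1,\qquad A=\tau^{-1/2},\qquad v^*=\ln L+A .$$
Both $\Gamma(\ln L)$ and $\Gamma(v^*)$ converge to the solution $\gamma_1$ of $F(\gamma_1)=F(\gamma_0)+\kappa/(1+\varepsilon)$. The function $f$ is decreasing and is $O(\tau)$ uniformly. The estimates below hold for $\delta$ close enough to one.

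**Step 1: A distribution of failure times.** Let $\nu$ be the measure on $(0,1]$ with an atom of mass $2z(0)$ at $q=1$ and density $(1+2\varepsilon)f(\ln(1/q))$ on $[e^{-v^*},1)$. Put $y(k)=\int(1-q)^k\nu(dq)$, with $0^0=1$. Then
$$D:=\sum_{k\ge0}y(k)=\int\frac{\nu(dq)}q=2z(0)+(1+2\varepsilon)\big(\Gamma(v^*)-\gamma_0\big).$$

For $0\le k\le\ell$ and $v=\ln(k+1)$, the range $q\ge e^{-v-A}$ of the density contributes at least
$$(1+2\varepsilon)f(v+A)\,\frac{1-e^{-A}}{k+1}$$
to $y(k)$. Since $\Gamma(v+A)-\Gamma(v)=O(\sqrt\tau)$, (2) shows that $f(v+A)/f(v)\to1$ uniformly. Therefore
$$(k+1)y(k)\ge(1+\varepsilon)f(\ln(k+1))+2z(0)\mathbf 1\{k=0\},\qquad 0\le k\le\ell. \tag{5}$$

**Step 2: A potential inequality.** We claim that, for $0\le v\le\ln L$ and $d\ge0$,
$$z(v+d)\le(1+\tau)z(v)+(1+\varepsilon)f(v)(e^d-1). \tag{6}$$
Abbreviate $\gamma=\Gamma(v)$ and $f=f(v)$. We may assume that $f\le1/2$ and $e^{2\gamma f}\le1+\varepsilon$. Concavity of $\Gamma$ gives $z(v+d)-z(v)\le e^\gamma(e^{fd}-1)$.

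The function
$$d\mapsto e^\gamma(e^{fd}-1)-(1+\varepsilon)f(e^d-1)$$
decreases for $d\ge2\gamma$. For $d\le2\gamma$, we have $e^{fd}-1\le(1+\varepsilon)fd$, so the function is at most
$$\begin{aligned}(1+\varepsilon)f\,(e^\gamma d-e^d+1)&\le(1+\varepsilon)f\,(\gamma e^\gamma-e^\gamma+1)\\&=(1+\varepsilon)fF'(\gamma)z(v)=\tau z(v).\end{aligned}$$
This proves (6).

**Step 3: Every sequence of pulls is costly.** In the notation of (4), define $Z_0=0$ and
$$Z_i=\delta^{-L}Z_{i-1}+(x_i-x_{i-1})y(x_{i-1}).$$
We show that $Z_i\ge z(\ln(1+x_i))$ for $1\le i\le j$. Apply (5) and (6) with $e^v=1+x_{i-1}$ and $e^d=(1+x_i)/(1+x_{i-1})$. For $i=1$, the atom covers the term $(1+\tau)z(0)$, because $x_1\ge1$. For $i>1$, induction covers the term $(1+\tau)z(v)$, because $\delta^{-L}\ge1+\tau$.

By (4), the sum $\sum_n\delta^{t_n}y(k_n)$ is thus at least $\delta^{jL}z(\ln L)$ whenever $j$ exists. It is always at least $y(0)\ge2z(0)$. The second inequality of (4) now gives
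$$\sum_n\delta^{t_n}\le\chi H\sum_n\delta^{t_n}y(k_n),\qquad \chi:=\frac{\ell}{2z(0)H}+\frac{\delta^{-L}}{z(\ln L)}\ \longrightarrow\ \frac1{e^{\gamma_1}-1}. \tag{7}$$

**Step 4: The arm.** The possible responses are *success*, *blank*, and *alarm*. A success pays one and the others pay nothing. With probability $p$ the arm is good: each response is a success with probability $p$ and is otherwise blank. With probability $1-p$ it is bad: a parameter $q$ is drawn from $\nu/y(0)$, and each response is an alarm with probability $q$ and is otherwise blank.

Without delay, pulling until the first alarm shows that
$$G\ge\frac{p^2H}{pH+D/y(0)}.$$

With delay, take a deterministic policy that pulls at time zero, and let $(t_n)$ be its pull times when all responses are blank. A good arm makes the policy depart from these times by period $t$ with probability at most $pt$. Since $\sum_tt\delta^t\le H^2$,
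$$B\le p^2(1+pH^2)\sum_n\delta^{t_n},\qquad C\ge\frac{1-p}{y(0)}\sum_n\delta^{t_n}y(k_n).$$
By (7), $M_\ell\le p^2(1+pH^2)\chi Hy(0)/(1-p)$. Letting $p\to0$ with $\ell$ and $\delta$ fixed gives $\rho_I\ge1/(\chi D)$. Hence
$$\liminf\rho_I\ge\frac{e^{\gamma_1}-1}{2(e^{\gamma_0}-1)+(1+2\varepsilon)(\gamma_1-\gamma_0)}.$$
The right side tends to $\Psi(\kappa)$ as $\gamma_0,\varepsilon\to0$. ■

We can now state the limit law.

THEOREM 1: *Let $\delta\to1$, and let $\ell\ge1$ vary so that $(1-\delta)\ell\ln\ell\to\kappa\in[0,\infty]$. Then*
$$\lim\rho_I=\lim\rho_U=\Psi(\kappa).$$
*The limits are unchanged if only Bayesian arms with three possible responses are allowed.*

PROOF: For $0<\kappa<\infty$, combine Propositions 1, 3, and 4. For $\kappa=0$ or $\kappa=\infty$, use monotonicity in $\ell$ to compare with delays that have a positive finite limit $\kappa'$. Then let $\kappa'\to\kappa$. ■

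### 3.2. The Price of Delay for Several Arms

Arms compete for capacity, so a bound on the indexes does not by itself bound the optimal value. We therefore construct a policy, first for $N=1$. It requires only the ordinary Gittins indexes.

Fix $\gamma>0$ and draw $\xi$ uniformly from $[0,1)$. The *checkpoints* are the integers $\lfloor e^{\gamma(\xi+i)}\rfloor$, for those $i\ge0$ with $e^{\gamma(\xi+i)}<2\ell e^\gamma/\gamma$. An arm is *held* if its number of pulls is a checkpoint and one of its responses is outstanding. Let $K_s$ be the number of available responses of arm $s$.

The *paused Gittins policy* pulls, among the arms that are not held, the one with the largest $g_s(K_s)$. Ties go to the smallest label. The policy idles if all arms are held.

THEOREM 2: *For $\ell\ge1$ and $0<\delta<1$, put*
$$k=\tau\ln(2e\ell),\qquad \gamma=\tfrac12F^{-1}(2k),\qquad \Lambda=e^{2\tau}\Psi(2k).$$

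*(i) If $N=1$, the paused Gittins policy earns at least $J_0/\Lambda$.*

*(ii) For any $N$, assign the arms independently and uniformly to $N$ groups, and run this policy in each group. The expected reward is at least $(1-1/e)U_0/\Lambda$.*

PROOF: (i) Write $h=h(\gamma)$. The grid points below $1/\gamma$ give at most $1/\gamma$ checkpoints, and the others give at most $2+\ln(2\ell)/\gamma$. Each arm is therefore held for at most
$$w=\ell\big(2+\ln(2e\ell)/\gamma\big)$$
periods in total.

We next bound the number of pulls of an arm made before its $T$th response is available. For $1\le T\le2\ell/\gamma$, let $Q(T)$ be the first grid point $e^{\gamma(\xi+i)}$ that is at least $T$. It has the distribution of $Te^{\gamma\xi}$. For larger $T$, let $Q(T)=T+\ell\le(1+\gamma/2)T$. Put $Q(0)=0$. In every case, $Q(T)$ bounds the number of pulls in question, and $EQ(T)\le hT$.

Sample the paths of all chains in advance. Give the $n$th pull of arm $s$ the charge $g_s(n-1)$. Rank the pulls by decreasing charge, breaking ties by arm label and then by $n$. For a pull $(s,n)$, let $T_r$ be the number of pulls of arm $r\ne s$ ranked ahead of it, and let $D_{s,n}=\sum_{r\ne s}T_r$.

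The optimal undelayed policy makes this pull at time $n-1+D_{s,n}$, or never if $D_{s,n}=\infty$. The charges $c_0\ge c_1\ge\cdots\ge0$ of its successive pulls are nonincreasing. Given the other arms' paths, $D_{s,n}$ is a function of $g_s(n-1)$. Hence (1) gives $J_0=E\sum_t\delta^tc_t$.

Now consider any period before the paused policy makes pull $(s,n)$. Either arm $s$ is pulled, or it is held, or some arm $r$ is preferred to it. In the last case $K_r<T_r$, because $g_s(K_s)\ge g_s(n-1)$. The pull is thus made no later than
$$n-1+w+\sum_{r\ne s}Q(T_r).$$
Apply Jensen's inequality to $\xi$, and then apply (1) conditionally on the other arms. The expected reward is at least
$$\begin{aligned}\delta^wE\sum_{s,n}\delta^{n-1+hD_{s,n}}R_s(X_{s,n-1})&=\delta^wE\sum_{s,n}\delta^{n-1+hD_{s,n}}g_s(n-1)\\&\ge\delta^wE\sum_t\delta^{ht}c_t .\end{aligned}$$
For every $m$, we have $\sum_{t<m}\delta^{ht}=(1-\delta^{hm})/(1-\delta^h)\ge a(m)/h$. Since $c_t$ is nonincreasing, the reward is at least $\delta^wJ_0/h$.

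Finally, $\delta^{-w}h=e^{2\tau+k/\gamma}h(\gamma)$. The function $\phi=\ln h$ is convex, being the cumulant generating function of $\xi$. Therefore
$$\phi(2\gamma)-\phi(\gamma)-\frac k\gamma=\int_0^{2\gamma}\Big(\mathbf 1\{u>\gamma\}-\frac u{2\gamma}\Big)\phi'(u)\,du\ge0,$$
because the weight has integral zero and changes sign once, from negative to positive. Hence $\delta^{-w}h\le e^{2\tau}h(2\gamma)=\Lambda$.

(ii) Put $W_s(u)=E\sum_n\delta^n\mathbf 1\{g_s(n)>u\}$ and $W=\sum_sW_s$. Then $V_{0,s}(\lambda)=\int_\lambda^\infty W_s(u)\,du$. Since $W$ is nonincreasing,
$$U_0=\int_0^\infty\min\{NH,W(u)\}\,du .$$
Count the pulls whose charge exceeds $u$ and use independence. A group $\mathcal A$ with one pull per period then has undelayed value
$$H\int_0^\infty\Big[1-\prod_{s\in\mathcal A}\big(1-W_s(u)/H\big)\Big]du .$$
Under the random assignment, its mean is at least
$$H\int_0^\infty\big[1-e^{-W(u)/(NH)}\big]du\ \ge\ (1-1/e)\,U_0/N .$$
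Apply (i) to each group and sum. ■

Proposition 1 and Theorems 1 and 2 give the following consequence.

COROLLARY 1: *Under the assumptions of Theorem 1,*
$$\Psi(\kappa)\le\liminf\rho_1\le\limsup\rho_1\le\Psi(2\kappa),$$
*and, for every $N$,*
$$\Psi(\kappa)\le\liminf\rho_N\le\limsup\rho_N\le\frac e{e-1}\Psi(2\kappa).$$
*In particular, $\rho_N$ stays bounded if and only if $\kappa<\infty$, and $\rho_1\to1$ if and only if $\kappa=0$.*

## 4. THE BERNOULLI LEARNING MODEL

The arm of Proposition 4 can reveal that it is bad on many different time scales. A Bernoulli arm, whose responses are its payoffs, has less freedom.

Let $\rho_{\rm Bern}$ be the supremum of $G/M_\ell$ over Bernoulli arms with an arbitrary prior on the success probability $\theta\in[0,1]$. Let $\rho_{\rm Beta}$ be the supremum over Beta priors, the model tabulated in [3]. Write $\log^*x$ for the number of applications of $\ln$ needed to bring $x$ to at most one.

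THEOREM 3: *Let $\delta\to1$, with $\ell\ge1$ depending on $\delta$.*

*(i) If $(1-\delta)\ell\log^*\ell\to\kappa\in[0,\infty]$, then $\rho_{\rm Bern}\to e^\kappa$.*

*(ii) We have $\rho_{\rm Beta}\to1$ if and only if $(1-\delta)\ell\to0$.*

PROOF: See Appendix A. ■

Table 1 compares the three classes.

TABLE 1. When the MPI Approaches the Gittins Index Uniformly as $\delta\to1$.

| Class of arms | Necessary and sufficient condition |
|---|---|
| Markov, or Bayesian with three responses | $\ell\ln\ell=o(H)$ |
| Bernoulli with an arbitrary prior | $\ell\log^*\ell=o(H)$ |
| Beta-Bernoulli | $\ell=o(H)$ |

## 5. CONCLUSION

For nonnegative rewards and no outstanding responses, we have determined the asymptotic worst-case effect of a constant delay on the MPI and on the Lagrangian bound. A delay that is a vanishing fraction of the horizon can cost an unbounded factor, even for Bayesian arms. Beta-Bernoulli indexes are immune to this effect, so experiments with that model can understate the cost of delay.

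Three questions remain open. The first is the exact limit of $\rho_1$, which we have only placed between $\Psi(\kappa)$ and $\Psi(2\kappa)$. The second is whether $\rho_N\to1$ for $N\ge2$ when $\kappa=0$. The third is whether the MPI policy itself enjoys a guarantee like that of Theorem 2.

## APPENDIX A. Bernoulli Arms

Fix $0<\varepsilon\le1/4$ and a Bernoulli arm with Gittins index $G>0$. For a policy, let $C_\theta$ be its expected discounted number of pulls given $\theta$, so that $B-\lambda C=E[(\theta-\lambda)C_\theta]$.

For a distribution $\mu$ of $\theta$, write $\Pi(\mu)=E_\mu[\theta-G]^+$. Let $V^\mu$ be the value $V_\ell((1-3\varepsilon)G)$ of an arm with prior $\mu$.

PROPOSITION A.1: *Let $K\ge1$ and $r\ge0$. Suppose that the posterior $\mu$ after every history that begins with a success satisfies*
$$V^\mu\ge\delta^{r\ell}\big[(1-\varepsilon)H\Pi(\mu)-K\big]. \tag{A.1}$$
*Then $M_\ell\ge(1-3\varepsilon)\delta^{(I+1+r)\ell}G$, where $I=\lceil K/\varepsilon^2\rceil$.*

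PROOF: Let the stopping time $T\ge1$ attain $G$. We may assume that $T=1$ after an initial failure. Indeed, at cost $G$, any continuation after that failure contributes a positive multiple of
$$E[(\theta-G)(1-\theta)C_\theta]\le(1-G)E[(\theta-G)C_\theta]\le0 .$$

Put $m_0=\lceil\varepsilon/G\rceil$ and $m=1+Im_0$, so that $m\ge K/(\varepsilon G)$. Let $B_0$ and $C_0$ be the undelayed reward and discounted number of pulls up to $\min\{T,m\}$. Set
$$\Pi^*=\delta^mH\,E\big[[\theta-G]^+\mathbf 1\{T>m\}\big].$$
The rule $T$ has value zero at cost $G$, so $B_0-GC_0+\Pi^*\ge0$. Also, $C_0\ge m\delta^mP(T>m)$, which gives $K\delta^mP(T>m)\le\varepsilon GC_0$.

With delay, make one pull and then $I$ batches of $m_0$ pulls. Wait $\ell$ periods after the first pull and after each batch, and stop if $T$ has occurred. If $T>m$, continue with a policy that attains $V^\mu$ for the current posterior.

Write $\eta=\delta^{(I+1+r)\ell}$ and $\lambda=(1-3\varepsilon)\eta G$. The first phase earns at least $\eta B_0$. It makes at most $m_0-1\le\varepsilon/G$ pulls beyond $T$, and only after an initial success, which has probability $E\theta\le G$. Its discounted number of pulls is therefore at most $C_0+\varepsilon\le(1+\varepsilon)C_0$.

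By (A.1), the second phase contributes at least $\eta[(1-\varepsilon)\Pi^*-\varepsilon GC_0]$ at cost $\lambda$. Since $(1-3\varepsilon)(1+\varepsilon)+\varepsilon\le1-\varepsilon$, the whole policy satisfies
$$B-\lambda C\ge\eta(1-\varepsilon)(B_0-GC_0+\Pi^*)\ge0 .$$
Hence $M_\ell\ge\lambda$. ■

A *test of size $y$* makes $\lceil y/G\rceil$ new pulls and waits $\ell$ periods. It is passed if the fraction of successes among these pulls is at least $(1-2\varepsilon)G$. Put $\omega=\varepsilon^2/2$. By Bernstein's inequality:

- if $\theta\ge(1-\varepsilon)G$, the test is failed with probability at most $e^{-\omega y}$;
- if $\theta\le(1-3\varepsilon)G$, it is passed with probability at most $e^{-\omega y}$.

Values $\theta\ge(1-3\varepsilon)G$ contribute nonnegatively to the value of any policy at cost $(1-3\varepsilon)G$.

PROOF OF THEOREM 3(i): As in Theorem 1, monotonicity reduces the claim to $0<\kappa<\infty$. Then $\ell\to\infty$, $\tau\to0$, and $\ell\le H\le\ell^2$ eventually. In particular, $\tau\log^*H\to\kappa$.

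**Upper bound.** Define $y_{i+1}=e^{\omega y_i/2}$. Choose $y_1$, depending only on $\varepsilon$, so large that $\sum_{i\ge2}1/y_i\le\varepsilon$ and the numbers $u_i=\omega y_i/4$ satisfy $u_1\ge1$ and $u_{i+1}\ge e^{u_i}$. Let $r\ge1$ be the first index with $y_{r+1}\ge H$. Then $r\le\log^*H$.

Run tests of sizes $y_1,\ldots,y_r$. Stop at the first failed test, and pull forever if all are passed. For $\theta\ge G$, this policy has $C_\theta\ge(1-\varepsilon)\delta^{r\ell}H$. For $\theta<(1-3\varepsilon)G$,
$$C_\theta\le\frac2G\Big(y_1+\sum_{i=1}^re^{-\omega y_i}y_{i+1}\Big)\le\frac{2(y_1+1)}G .$$
Thus $V^\mu\ge(1-\varepsilon)\delta^{r\ell}H\Pi(\mu)-2(y_1+1)$ for every $\mu$.

Since $\limsup\delta^{-r\ell}\le e^\kappa$, (A.1) holds with $K$ depending only on $\varepsilon$ and $\kappa$. Proposition A.1 gives $\limsup\rho_{\rm Bern}\le e^\kappa/(1-3\varepsilon)$. Let $\varepsilon\to0$.

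**Lower bound.** Fix $q\in(0,1)$. Let $\theta=1$ with probability $p=\sqrt q/H$, and let $\theta=q$ otherwise. Pulling until the first failure gives
$$G\ge\frac{\sqrt q}{\sqrt q+1/(1-q)} .$$

For a deterministic delayed policy with $t_1=0$, let $(t_n)$ be its pull times when all responses are successes. Put $c=\sum_n\delta^{t_n}q^{k_n}\ge1$. Then $B\le p\sum_n\delta^{t_n}+qC$ and $C\ge(1-p)c$. We claim that, uniformly over policies,
$$\frac1{Hc}\sum_n\delta^{t_n}\le e^{-\kappa}+o(1). \tag{A.2}$$

This is clear if $c\ge e^\kappa$. It follows from (4) if $j$ does not exist or $j>\log^*\ell$. In the remaining case, $\delta^{jL}\ge e^{-2\kappa}$ eventually, and (4) gives
$$x_i\le x_{i-1}+e^{3\kappa}q^{-x_{i-1}},\qquad i\le j .$$
Hence $1+x_i\le e^{b(1+x_{i-1})}$ for a constant $b=b(q,\kappa)$. The numbers $\tilde x_i=2b(1+x_i)$ then satisfy $\tilde x_i\le e^{\tilde x_{i-1}}$. Because $x_j>\ell$, we get $j\ge\log^*\ell-O(1)$, and (4) again yields (A.2).

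It follows that $M_\ell\le q+\sqrt q\,(e^{-\kappa}+o(1))$. Letting $\delta\to1$ and then $q\to0$ gives $\liminf\rho_{\rm Bern}\ge e^\kappa$. ■

PROOF OF THEOREM 3(ii):

**Sufficiency.** Suppose that $(1-\delta)\ell\to0$, so that $\delta^\ell\ge3/4$ eventually. After an initial success, every posterior $\mu$ is Beta$(\alpha,\beta)$ with $\alpha\ge1$. Its hazard rate is increasing, because the reciprocal of the hazard rate at $x$ is
$$(1-x)\int_0^1\Big(1+\frac{t(1-x)}x\Big)^{\alpha-1}(1-t)^{\beta-1}dt .$$

Put $u=(1-\varepsilon)G$ and $p=\mu(\theta>u)>0$. The hazard rate on $[u,1)$ is at least $\ln(1/p)/G$. Therefore $\mu(\theta>x)\ge p^{-\varepsilon}\mu(\theta>x+\varepsilon G)$ for $x\ge u$. Integrating gives
$$E_\mu[\theta-u]^+\ge p^{-\varepsilon}\Pi(\mu).$$

Run a single test of size $y=\omega^{-1}\ln(1/(\varepsilon p))$, and pull forever if it is passed. Its error probabilities are at most $\varepsilon p$, so
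$$V^\mu\ge(1-\varepsilon)\delta^\ell H\big(E_\mu[\theta-u]^++2\varepsilon Gp\big)-(y+1)-\varepsilon pGH .$$
The two terms containing $Gp$ have a nonnegative sum, since $2(1-\varepsilon)\delta^\ell\ge1$. Write $Y=(1-\varepsilon)\delta^\ell H\Pi(\mu)$ and use $p^{-\varepsilon}\ge1+\varepsilon\ln(1/p)$. We obtain
$$V^\mu\ge Y+(\varepsilon Y-1/\omega)\ln(1/p)-1-\omega^{-1}\ln(1/\varepsilon).$$

If $Y\ge1/(\varepsilon\omega)$, the middle term is nonnegative. Otherwise, $V^\mu\ge0\ge Y-1/(\varepsilon\omega)$. In both cases, (A.1) holds with $r=1$ and with $K$ depending only on $\varepsilon$. Proposition A.1 gives $\limsup\rho_{\rm Beta}\le1/(1-3\varepsilon)$. Let $\varepsilon\to0$.

**Necessity.** Consider a prior with mean $p$ and a policy with $t_1=0$. Each pull before time $L$ has expected payoff $p$, and the later pulls earn at most $p\delta^LH$ in total. Since $C\ge1$, we have $M_\ell\le p(1+\delta^LH)$.

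Without delay, pulling until the first failure gives
$$G\ge\frac{\sum_{n\ge0}\delta^nE\theta^{n+1}}{\sum_{n\ge0}\delta^nE\theta^n}.$$
For the prior Beta$(pt,(1-p)t)$, every moment $E\theta^n$ with $n\ge1$ tends to $p$ as $t\to0$. The right side then tends to $pH/(1+p\delta H)$. Letting $p\to0$ gives
$$\rho_{\rm Beta}\ge\frac1{1-\delta+\delta^L}.$$
Thus $\rho_{\rm Beta}\to1$ forces $\delta^L\to1$, that is, $(1-\delta)\ell\to0$. ■
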